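# Relaxed Lexicographic Preferences Cost a Cubic Number of Black-Box MDP Solves

Claude

*Autonomous unpublished manuscript*

### Abstract

We consider Markov decision processes with $k$ ordered objectives, each of which may be sacrificed by a given slack for the benefit of later ones. Lexicographic Value Iteration (LVI) treats such problems with $k$ single-objective solves, but can be far from optimal. We determine how many solves optimality requires of *black-box* algorithms. These solve scalarized MDPs, prune actions as LVI does, observe costs at the initial state, and return a mixture of policies. When every slack is a fraction $\rho\le 1/32$ of the range of values, the answer is $\Theta(k^3\log(1/\rho))$. The upper bound is attained by an algorithm that accesses the model only through value iteration and returns an exactly optimal randomized policy. The lower bound holds for randomized algorithms, even if a constant additive error is allowed. It holds for every discount factor without pruning, and for discount factors sufficiently close to 1 with pruning. If each slack may be enlarged by $\varepsilon\le(\rho/k)^2$, the answer becomes $\Theta(k^2\min\{\log(1/\varepsilon),\,k\log(1/\rho)\})$.

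## Introduction

A planner with several objectives can often rank them more easily than it can weigh them. A delivery robot, for instance, may accept a short delay in order to save energy, and a little extra energy in order to avoid a crowded corridor. Optimizing ranked criteria in turn, with a tolerance for each, is an old idea (Waltz 1967). Wray *et al.* (2015) brought it to stochastic planning through lexicographic MDPs (LMDPs) with slack. Their algorithm, LVI, runs value iteration once per objective and prunes the actions that are locally too costly.

Pineda *et al.* (2015) gave the problem a global formulation. They showed that LVI can be arbitrarily far from optimal, that optimal deterministic policies are NP-hard to find, and that optimal randomized policies can be obtained from $k$ constrained MDPs (CMDPs). Their method, CM-Map, solves linear programs over the whole state space and was often orders of magnitude slower than LVI. They proposed looking for other extensions of value iteration. This raises a basic question: how many single-objective solves does it take to obtain the guarantee of CM-Map?

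Reductions to single-objective solves are common in neighboring problems. Examples are column generation (Dantzig and Wolfe 1960; Walraven and Spaan 2018), optimistic linear support (Roijers *et al.* 2015), and no-regret methods (Miryoosefi *et al.* 2019). Closest to our algorithm, Gladin *et al.* (2023) apply a cutting-plane method to the dual of one CMDP, with a guarantee that depends on a margin of strict feasibility. In an LMDP that margin can be exponentially small in $k$, and errors in each target affect all later targets. For lexicographic objectives, Skalse *et al.* (2022) prove asymptotic convergence of learning methods, Tercan and Prabhu (2024) document failures of value-based methods, and Abernethy *et al.* (2024) study stability for the related leximin order. We know of no earlier tight bound on the number of solves for LMDPs with slack.

This paper answers the question for a class of black-box algorithms that includes LVI. With equal normalized slacks $\rho\le1/32$, exactly $\Theta(k^3\log(1/\rho))$ solves are needed. Allowing an additive error of $1/8$ in the normalized costs does not reduce this number. By contrast, a CMDP can be solved to that accuracy with $O(\log k)$ solves by multiplicative weights (Arora *et al.* 2012). Allowing a small error in the *slack* does help: for fixed $\rho$ and a small fixed tolerance, the number of solves is $k^2$ up to a logarithmic factor. When pruning is allowed, our lower bounds require a discount factor very close to 1.

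## Problem Definition

A multi-objective MDP is a tuple $\langle S,A,\mathcal T,\mathbf C\rangle$ with finite state and action sets, transition function $\mathcal T$, and costs $C_1,\dots,C_k:S\times A\to[0,1]$. We fix an initial state $s_0$ and a discount factor $\gamma\in[0,1)$, and write $H=1/(1-\gamma)$. The normalized cost vector $v(\pi)\in[0,1]^k$ of a policy has entries

$$v_i(\pi)=(1-\gamma)\,\mathbb E^\pi\Big[\sum_{t\ge0}\gamma^tC_i(s_t,a_t)\Big].$$

Policies may be randomized. The set $X$ of all cost vectors is the convex hull of those of the deterministic stationary policies. Each point of $X$ is attained by a *mixture*, which draws one such policy at the start, and also by a stationary randomized policy (Altman 1999).

### Relaxed lexicographic preferences

Given slacks $\delta_i$, let $\rho_i=(1-\gamma)\delta_i$. We assume $0<\rho_i\le 1/2$ and put $R=\prod_i\rho_i$. Starting from $X_0=X$, define

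$$m_i=\min_{x\in X_{i-1}}x_i,\qquad t_i=m_i+\rho_i,\qquad X_i=\{x\in X_{i-1}:x_i\le t_i\}.\tag{1}$$

The $t_i$ are the *targets* that CM-Map computes. A policy is *optimal* if $v(\pi)\le t$ in every coordinate. It is *$\varepsilon$-slack-optimal* if it is optimal for some slack vector $\rho'$ with $\rho_i\le\rho_i'\le\rho_i+\varepsilon$ for all $i$. The case $\varepsilon=0$ is exact optimality.

### Black-box algorithms

A *sub-MDP* restricts the actions available at each state. A *black-box algorithm* starts with the given MDP and may use two operations, adaptively and with randomization.

- **Solve.** Choose a sub-MDP already constructed and weights $w\ge0$. Receive a handle to a deterministic policy $\pi$ that is optimal there for the cost $w\cdot\mathbf C$, together with the whole vector $v(\pi)$.
- **Prune.** Choose an earlier solve and a local slack $\eta\ge0$. Construct the sub-MDP that keeps, among the actions available in that solve, those with $Q(s,a)\le V(s)+\eta$. Here $Q$ and $V$ are the optimal value functions of that solve.

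The algorithm has no other access to the model, and it returns a mixture of the policies received. We count solves in the worst case; pruning and all other computation are free. LVI is the algorithm that alternates the two operations with $w=e_1,\dots,e_k$.

## Connections with Single-Objective MDPs

We first show that a sufficiently small error in the slack barely moves the targets. Tracking the sets $X_i$, and not just the targets, limits the loss to one factor of $3/\rho_i$ per objective.

**Lemma 1.** *If $\rho_i\le\rho_i'\le\rho_i+\varepsilon$ for all $i$, the corresponding targets satisfy $|t_i-t_i'|\le\varepsilon/R^3$.*

*Proof.* Call two subsets of $X$ *$a$-close* if, for each point $x$ of either set, the other contains a point $(1-\alpha)x+\alpha z$ with $z\in X$ and $0\le\alpha\le\min\{a,1\}$. The sets $X_0$ and $X_0'$ are $0$-close.

Suppose $X_{i-1}$ and $X_{i-1}'$ are $a$-close. Then $|m_i-m_i'|\le a$, so $|t_i-t_i'|\le a+\varepsilon$. Take $x\in X_i$ and its counterpart $x'\in X_{i-1}'$. We have $x_i'\le t_i+a\le t_i'+2a+\varepsilon$. A minimizer of coordinate $i$ over $X_{i-1}'$ lies at least $\rho_i$ below $t_i'$. Mixing it into $x'$ with weight at most $(2a+\varepsilon)/\rho_i$ therefore gives a point of $X_i'$.

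The argument is symmetric, so $X_i$ and $X_i'$ are $a'$-close for $a'=a+(2a+\varepsilon)/\rho_i$. Since $a'+\varepsilon\le3(a+\varepsilon)/\rho_i$, induction gives $|t_i-t_i'|\le3^k\varepsilon/R$. Finally, $3^k\le R^{-2}$. □

Algorithm 1, which we call LCG, keeps a pool $Y$ of cost vectors. At stage $i$ it has already fixed targets $T_1,\dots,T_{i-1}$. For prices $\lambda\in\mathbb R_+^{i-1}$, define

$$g_y(\lambda)=y_i+\sum_{j<i}\lambda_j(y_j-T_j).$$

Prices are chosen by the center-of-gravity rule (Levin 1965; Newman 1965). The pool is never discarded.

**Algorithm 1: LCG**, lexicographic column generation.

**input:** slacks $\rho$ and a tolerance $0<\varepsilon\le\min_i\rho_i$
**output:** a mixture of policies

1. Solve with weights $e_1$ to obtain $z$, and set $Y\leftarrow\{z\}$.
2. **for** $i=1,\dots,k$ **do**
3. &emsp; $\ell\leftarrow0$
4. &emsp; **while** $U:=\min\{y_i:y\in\operatorname{conv}Y,\ y_j\le T_j\ \forall j<i\}$ exceeds $\ell+\varepsilon/2$ **do**
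5. &emsp;&emsp; $L\leftarrow\{(\lambda,h):\lambda\ge0,\ \ell\le h\le g_y(\lambda)\ \forall y\in Y\}$
6. &emsp;&emsp; Let $(\bar\lambda,\bar h)$ be the centroid of $L$.
7. &emsp;&emsp; Solve with weights $(\bar\lambda,1,0,\dots,0)$ to obtain $y$.
8. &emsp;&emsp; $Y\leftarrow Y\cup\{y\}$ and $\ell\leftarrow\max\{\ell,g_y(\bar\lambda)\}$
9. &emsp; Let $y^i$ attain $U$, and set $T_i\leftarrow U+\rho_i$.
10. &emsp; $z\leftarrow(\rho_i/2)z+(1-\rho_i/2)y^i$
11. **return** the mixture that corresponds to $z$

To accommodate value iteration, call a solve *$\zeta$-accurate* if it returns a policy $\pi$ and a vector $y\in[0,1]^k$ with

$$v(\pi)\le y,\qquad w\cdot y\le\min_{x\in X}w\cdot x+\zeta\|w\|_1.$$

**Theorem 1.** *LCG returns an $\varepsilon$-slack-optimal policy after $O(k^2\log(1/\varepsilon))$ solves. With $\varepsilon=R^5$, it returns an exactly optimal policy after $O(k^2\sum_i\log(1/\rho_i))$ solves. Both statements hold with $\zeta$-accurate solves, where $\zeta=\varepsilon R/(2k)$.*

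*Proof.* The program in line 4 is feasible, because for $i>1$ the point $y^{i-1}$ satisfies its constraints. Let $Y_i$ be the pool at the end of stage $i$, and $Y_0$ the initial pool. Define

$$D_i(Y)=\Big\{\lambda\in\mathbb R_+^{i-1}:\sum_{j<i}\lambda_j(T_j-y_j)\le1\ \ \forall y\in Y\Big\},$$

with $\operatorname{vol}D_1=1$. This set shrinks as $Y$ grows. Since $T_j\le2$, it contains $[0,1/(2k)]^{i-1}$.

*Growth between stages.* We claim that

$$D_{i+1}(Y_i)\subseteq\rho_i^{-1}\big(D_i(Y_i)\times[0,1]\big).\tag{2}$$

Let $\lambda\in D_{i+1}(Y_i)$. Its defining inequality also holds at $y^i\in\operatorname{conv}Y_i$, which gives $\lambda_i\rho_i\le1$. For every $y\in Y_i$ we have $y_i-T_i\le1-\rho_i$, so

$$\sum_{j<i}\lambda_j(T_j-y_j)\le1+\lambda_i(1-\rho_i)\le1/\rho_i.$$

This proves (2). By induction, $D_i(Y)\subseteq[0,1/R]^{i-1}$ throughout stage $i$.

*Progress within a stage.* If $(\lambda,h)\in L$, then $0\le h\le U\le1$ by weak duality. Also $g_y(\lambda)\ge0$ for all $y\in Y$, which implies $\lambda\in D_i(Y)$. Hence $\operatorname{vol}L\le\operatorname{vol}D_i(Y_{i-1})$ when the stage begins.

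In each iteration, either $g_y(\bar\lambda)\ge\bar h$ and $\ell$ rises to at least $\bar h$, or the new constraint $h\le g_y(\lambda)$ excludes the centroid. Every closed halfspace containing the centroid of a convex body contains at least a $1/e$ fraction of its volume (Grünbaum 1960). So each iteration multiplies $\operatorname{vol}L$ by at most $2/3$.

For a bound in the other direction, let $\hat g=\min_{y\in Y}g_y$. This function is concave and is at least $-1$ on $D_i(Y)$. By linear programming duality, $\hat g(\lambda^*)=U$ for some $\lambda^*\ge0$. Therefore $\hat g\ge U-\varepsilon/4$ on $(1-\varepsilon/8)\lambda^*+(\varepsilon/8)D_i(Y)$. As long as $U>\ell+\varepsilon/2$, it follows that

$$\operatorname{vol}L\ge(\varepsilon/8)^i\operatorname{vol}D_i(Y).$$

Thus the stage terminates, and its number $q_i$ of solves satisfies

$$(3/2)^{q_i-1}\le(8/\varepsilon)^i\,\frac{\operatorname{vol}D_i(Y_{i-1})}{\operatorname{vol}D_i(Y_i)}.\tag{3}$$

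*Total number of solves.* By (2), $\operatorname{vol}D_{i+1}(Y_i)\le\varepsilon^{-i}\operatorname{vol}D_i(Y_i)$. When we multiply (3) over all stages, the volumes telescope:

$$(3/2)^{\sum_iq_i-k}\le(8/\varepsilon^2)^{k^2}(2k)^k.$$

Hence $\sum_iq_i=O(k^2\log(1/\varepsilon))$.

*Correctness.* Let $m_i'=\min\{x_i:x\in X,\ x_j\le T_j\ \forall j<i\}$. Every point of $\operatorname{conv}Y$ bounds the cost of its mixture from above, so $U\ge m_i'$. If $x$ attains $m_i'$ and $y$ is returned in line 7, then

$$m_i'\ge g_x(\bar\lambda)\ge g_y(\bar\lambda)-\zeta k/R=g_y(\bar\lambda)-\varepsilon/2.$$

So $\ell\le m_i'+\varepsilon/2$, and the stage ends with $m_i'\le U\le m_i'+\varepsilon$. Consequently $T$ is the target vector for the slacks $\rho_i'=T_i-m_i'\in[\rho_i,\rho_i+\varepsilon]$.

By induction on line 10, after stage $i$ we have $z_j\le T_j-\prod_{l\le i}(\rho_l/2)$ for all $j\le i$. At the end, $z_j\le T_j-R^2$ for all $j$, so the output is $\varepsilon$-slack-optimal. If $\varepsilon=R^5$, Lemma 1 gives $T_j-R^2\le t_j$, and the output is optimal. □

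The telescoping keeps the first bound quadratic. The sets $D_i$ can be exponentially large, but work spent shrinking one of them carries over to the next. Jiang (2021) uses a volume potential across changes of dimension in a different setting.

**Corollary 1.** *An optimal mixture can be found with $O(k^2H\log(1/R)\log(H/R))$ Bellman sweeps, each updating at most $k$ value functions, and no other access to the model.*

*Proof.* Scale $w$ so that $\|w\|_1=1$. After $N$ sweeps of value iteration, the greedy policy has normalized loss at most $2H\gamma^N$ (Puterman 1994). Evaluating this policy for $N$ sweeps, starting from the normalized upper bound 1, gives $y\in[0,1]^k$ with $v_i(\pi)\le y_i\le v_i(\pi)+\gamma^N$. So $N=O(H\log(H/\zeta))$ suffices. Apply Theorem 1, noting that $k\le\log_2(1/R)$. □

The remaining computation concerns polytopes of dimension at most $k$. For fixed $k$, slacks and discount factor, the number of arithmetic operations is therefore linear in the size of the MDP. The proof only needs each cut to remove a constant fraction of the volume, so the sampled centroids of Bertsimas and Vempala (2004) can replace exact ones.

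## Comparison with LVI and Its Extensions

LCG uses many more solves than LVI and never prunes. We now show that no choice of weights and local slacks does better in the worst case.

**Theorem 2.** *Let $k$ exceed a sufficiently large absolute constant, and let all slacks equal $\rho\le1/32$. Suppose a black-box algorithm, on every instance and with probability at least $2/3$, returns a policy with $v_i(\pi)\le t_i'+1/8$ for all $i$, where $t'$ is the target vector of some $\rho'\in[\rho,\rho+\varepsilon]^k$. Then its number of solves is*

*(a) $\Omega\big(k^2\min\{\log(1/\varepsilon),\,k\log(1/\rho)\}\big)$ if $0\le\varepsilon\le(\rho/k)^2$;*

*(b) $\Omega(k^2/\log k)$ if $0\le\varepsilon\le\rho/2000$.*

*This holds for every discount factor with $\log H\ge Ck^2\log^2(1/\rho)$, where $C$ is an absolute constant. For algorithms that do not prune, it holds for every discount factor.*

The construction has about $k$ independent blocks. Each hides about $k$ prices, and each price must be learned to about $k\log(1/\rho)$ bits. Hiding bits in nested affine pieces follows Nemirovski and Yudin (1983) and, for randomized algorithms, Braun *et al.* (2017). Klein and Young (2015) prove related bounds for column generation on a single packing problem. The additional work here is to make every block matter at high precision, and to make pruning uninformative.

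### Amplifying slack

A chain of objectives with ordinary slack can act as one objective with exponentially small slack.

**Lemma 2.** *Let $K$ be compact and convex, let $\psi:K\to[0,1]$ be affine, and let $\rho\le1/8$. On $K\times[0,1]^n$, apply (1) to the objectives*

$$f_j=u_{j-1}/2+2\rho(1-u_j),\qquad j=1,\dots,n,$$

*where $u_0=\psi$, with slacks $\rho_j'\in[\rho,2\rho]$. The projection of the surviving set onto $K$ is*

$$\{\psi\le\min\nolimits_K\psi+(4\rho)^n\rho_n'/(2\rho)\}.$$

*Proof.* Put $\ell_0=\min_K\psi$ and $\ell_j=1-\rho_j'/(2\rho)$, and let $E_j=u_j-\ell_j$. We show by induction that objective $j$ imposes exactly the constraint $E_j\ge E_{j-1}/(4\rho)$.

The earlier constraints force $E_{j-1}\ge0$, allow equality, and leave $u_j$ free. So the minimum of $f_j$ is $\ell_{j-1}/2$. The inequality $f_j\le\ell_{j-1}/2+\rho_j'$ rearranges to the stated constraint.

A point of $K$ thus extends to a surviving point exactly when $E_0(4\rho)^{-j}\le\rho_j'/(2\rho)$ for all $j$. Since $4\rho\le1/2$ and $\rho_j'/(2\rho)\in[1/2,1]$, the condition for $j=n$ implies the others. □

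We call this replacing $\psi$ by a *chain* of length $n$. Later objectives that do not involve the chain's variables depend only on the projection.

### The hard instances

Let $n=\lfloor k/5\rfloor$ and $\theta=\varepsilon/\rho$. The two parts of the theorem use different parameters:

- For (a), let $d=n$, $\chi=1/d$ and $r=\rho$.
- For (b), let $n_0=\lceil\log_2k\rceil$, $d=\lfloor n/n_0\rfloor$, $\chi=1$ and $r=(4\rho)^{n_0}/2$.

Let $M$ be the largest integer such that

$$16^M\le\min\Big\{\frac{\chi}{120\,\theta},\ \frac{\rho\chi}{384\,(4\rho)^n}\Big\},\tag{4}$$

where the first term is infinite if $\theta=0$. Since $4\rho\le\rho^{3/5}$, the logarithm of the second term is $\Theta(k\log(1/\rho))$. The first term is at least $\varepsilon^{-1/2}/24$ in case (a), and at least 16 in case (b). Hence $M\ge1$ in both cases, and in case (a),

$$M=\Omega(\min\{\log(1/\varepsilon),\,k\log(1/\rho)\}).$$

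It suffices to prove that $ndM/12$ solves are needed. Set

$$a_0=16^{-M}/6,\qquad\Delta=\rho\chi a_0/4,\qquad\tau=2\rho-\rho\theta/4.$$

Then (4) says that $5\rho\theta\le\Delta$ and $(4\rho)^n\le\Delta/16$.

For each *block* $i\le n$ and each $j\le d$, choose a *string* $\sigma\in\{\pm1\}^M$. Let $c_l=\sum_{l'\le l}\sigma_{l'}4^{-l'}$, so that $c_0=0$ and $|c_l|\le1/3$. For $1\le l\le M$, the *piece of depth $l$* is the pair $(a,b)$ defined by the following identity in $\lambda$:

$$a+b\lambda=4^{-l}\big(\sigma_l(\lambda-c_{l-1})-4^{-l}/2\big).$$

It depends only on the first $l$ signs. Each string also has a *neutral* pair $(a_0,0)$. All these pairs satisfy $|a|,|b|\le1/4$. Write $\lambda_{ij}$ for the value $c_M$ of string $(i,j)$. Since $\sigma_l(c_M-c_{l-1})\ge\frac23 4^{-l}$, every pair of that string satisfies

$$a+b\lambda_{ij}\ge a_0.\tag{5}$$

The *core objectives*, in order of priority, are $2d$ *resources* indexed by $(j',\pm)$, then $n$ *block objectives*, a *detector*, and two *readouts*. The *core actions* and their costs are as follows, with brackets denoting indicators.

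| Action | Resource $(j',\pm)$ | Block objective $i'$ | Detector |
|---|---|---|---|
| zero | $0$ | $\tau$ | $1$ |
| safe | $r$ | $\tau$ | $\Delta/2$ |
| bold | $r$ | $\tau+\Delta$ | $0$ |
| pair $(a,b)$ of string $(i,j)$ | $r(1-\chi)+r\chi d(1\pm b)[j'=j]$ | $\rho+\rho\chi a/4$ if $i'=i$, else $\tau$ | $1$ |
| planted in block $i$ | $r$ | $\rho$ if $i'=i$, else $\tau$ | $1$ |

The first readout is the indicator of *bold*, and the second is its complement. A *null* instance has no planted action. A *planted* instance has exactly one, in a block $i^*$.

Replace the detector by a chain of length $n$. In case (b), also replace each resource by a chain of length $n_0$. Every chain has its own variables. This gives at most $4n+2\le k$ objectives, and we pad with zero costs. An *action* $x$ consists of a core action and a $0/1$ assignment $u$ to all chain variables. Its cost vector $\mathbf C(x)$ lies in $[0,1]^k$.

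Planted actions have depth $M+1$, and actions that are neither planted nor pieces have depth 0. Let $\Lambda=6d\cdot16^M$. At $s_0$, action $x$ pays $\mathbf C(x)$. With probability $p_x$ it moves to an absorbing state that pays $\mathbf C(x)$ forever, and otherwise it stays at $s_0$. Choose $p_x$ so that

$$1+\gamma Hp_x=\Lambda^{\operatorname{depth}(x)}.$$

This is possible when $H\ge\Lambda^{M+1}$, which the assumption on $H$ ensures.

Here $X$ is the convex hull of the vectors $\mathbf C(x)$. A solve returns an available action of least weighted cost $c$. The Bellman equation gives $Q(s_0,x)-V(s_0)=(1+\gamma Hp_x)(w\cdot\mathbf C(x)-c)$, so pruning keeps an available action $x$ exactly when

$$\Lambda^{\operatorname{depth}(x)}\big(w\cdot\mathbf C(x)-c\big)\le\eta.\tag{6}$$

The probabilities $p_x$ matter only in (6). For algorithms that do not prune, we take $p_x=0$ and any $\gamma$.

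### What the output reveals

**Lemma 3.** *Let a policy satisfy the guarantee in Theorem 2, and let $p$ be its first readout. Then $p>1/2$ in every null instance, and $p\le1/2$ in every planted instance.*

*Proof.* By Lemma 2, we can compute the readout targets using mixtures of core actions and the core objectives. The resources then have slack in $[r,(1+\theta)r]$. The block objectives and readouts have slack in $[\rho,(1+\theta)\rho]$. The detector has slack at most $\Delta/16$.

The action *zero* makes every resource minimum 0, so all resource targets lie in $[r,(1+\theta)r]$. For a core cost vector $x$, define

$$\Phi_i(x)=\sum_{j=1}^d\sum_\pm\frac{1\pm\lambda_{ij}}2\cdot\frac{x_{j,\pm}-r}{rd}.$$

Then $\Phi_i\ge-1$ always, and $\Phi_i\le\theta$ whenever the resource targets are met. On a pair $(a,b)$ of string $(i,j)$, direct substitution gives $\Phi_i=\chi b\lambda_{ij}$.

Consider block objective $i$ plus $(\rho/4)\Phi_i$. By (5), this sum is at least $\rho+\Delta$ on the pairs of block $i$. It equals $\rho$ on an action planted in block $i$. On every other action it is at least $\tau-\rho/4\ge\rho+\Delta$. Subtracting $\rho\theta/4$ and adding the slack shows that every block target is at least $\tau$. In a null instance, every block target is at least $\tau+\Delta$.

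In a null instance, *bold* therefore meets all resource and block targets, and the detector target is at most $\Delta/16$. Every other action has detector cost at least $\Delta/2$. So every surviving mixture gives *bold* weight at least $7/8$. The second readout target is at most $1/8+2\rho\le3/16$, and the policy satisfies $1-p\le5/16$.

In a planted instance, the planted action meets all targets before block objective $i^*$. The target of that objective is thus at most $2\rho+\rho\theta\le\tau+\Delta/4$. The action *safe* meets all resource and block targets, so the detector target is at most $\Delta$. A surviving mixture therefore puts weight at most $\Delta$ outside *safe* and *bold*. Its weight $p'$ on *bold* satisfies

$$\tau(1-\Delta)+\Delta p'\le\tau+\Delta/4,$$

so $p'\le1/4+\tau\le5/16$. The first readout target is at most $3/8$, and hence $p\le1/2$. □

### What a solve reveals

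We draw all signs independently and uniformly, and reveal a prefix of each string as the algorithm runs. A string is *finished* when all its signs are revealed. A block is *exposed* when more than half of its strings are finished.

A *potential action* is one that occurs in some instance of the family. Relative to the revealed signs, we use the following terms.

- A potential action is *open* if it has depth 0, or if it is a piece that agrees with the revealed prefix and depends on at most one unrevealed sign.
- It is *hidden* if it is a piece that agrees with the revealed prefix and depends on at least two unrevealed signs, or if it is planted in an unexposed block.
- The *guards* of a hidden piece are all potential pieces of smaller depth in the same string.
- The *guards* of a hidden planted action are the neutral actions of its block and all potential pieces of the block's unfinished strings.

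Guards always carry the same assignment $u$ as the action they guard. As signs are revealed, both the set of hidden actions and their sets of guards can only shrink.

**Lemma 4.** *Fix $w\ge0$ and a number $c$, and let $G(x)=w\cdot\mathbf C(x)-c$. If $G\ge0$ on all open guards of a hidden action $h$, then $G(h)\ge0$, and $G(g)\le\Lambda G(h)$ for every guard $g$ of $h$.*

*Proof.* Fix the block and the assignment $u$ of $h$. On a pair $(a,b)$ of the block's $j$-th string,

$$G=\beta_j+\alpha a+\omega_jb,$$

where $\alpha\ge0$ does not depend on $j$.

Consider an unfinished string that contains guards of $h$. Suppose $l-1$ of its signs are revealed, and put $\xi=|\omega_j-\alpha c_{l-1}|$. Both possible next pieces are open guards, so

$$\beta_j\ge4^{-l}(\xi+\alpha4^{-l}/2).\tag{7}$$

Every potential pair of this string has $|a|,|b|\le1/4$. As $|\omega_j|\le\xi+\alpha/3$, every such pair satisfies

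$$G\le\beta_j+\xi/4+\alpha/3\le2\cdot16^M\beta_j.\tag{8}$$

Suppose $h$ is a piece of this string, of depth $l'>l$. Then $|c_{l'-1}-c_{l-1}|+4^{-l'}/2\le\frac43 4^{-l}$, and (7) gives

$$G(h)\ge\beta_j-4^{-l-1}\big(\xi+\tfrac43\alpha4^{-l}\big)\ge\beta_j/3.$$

Together with (8), this proves the lemma for pieces.

Suppose instead that $h$ is planted. Its cost vector is the average over $j$ of the vectors obtained by setting $a=b=0$, so $dG(h)=\sum_j\beta_j$. For an unfinished string, (7) gives $\beta_j\ge3\alpha a_0$. For a finished string, the neutral action gives $\beta_j+\alpha a_0\ge0$. At least half of the strings are unfinished, so

$$dG(h)\ge\frac23\sum_{j\text{ unfinished}}\beta_j+\sum_{j\text{ finished}}(\beta_j+\alpha a_0).$$

All terms on the right are nonnegative. By (8), every guard has $G(g)\le3d\cdot16^MG(h)$. □

*Proof of Theorem 2.* Let the solver order actions by weighted cost, then by depth, and then by a fixed order. Run the algorithm on a random null instance.

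Test (6) makes sense for every potential action. Call a potential action *alive* in a sub-MDP if it passes all the tests that define that sub-MDP. The available actions are the alive ones that are present in the instance. We maintain the following invariant:

> In every sub-MDP constructed, all guards of an alive hidden action are alive.

It holds initially, and revealing signs preserves it.

To answer a solve, take the first open alive action $x$ in the solver's order. If $x$ is known to be present, return it. Otherwise, reveal the one sign on which its presence depends. Return $x$ if the sign matches, and repeat if it does not. An open alive action always exists, because some present action is alive, and it is either open or has open alive guards. Each revealed sign ends this procedure with conditional probability $1/2$. So a solve reveals at most two signs in expectation.

We check that the answer is correct. Consider the moment when the returned action $x$ was selected, and let $c=w\cdot\mathbf C(x)$. Every open alive action has $G\ge0$. By the invariant, Lemma 4 applies to every alive hidden action $h$, so $G(h)\ge0$. If $G(h)=0$, its open guards also have $G=0$, and they have smaller depth. In either case, $x$ precedes $h$. Every present action is open or hidden, so $x$ is the solver's answer.

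Now suppose this solve is later used to prune, and a hidden action $h$ survives. Each of its guards $g$ was alive in the solved sub-MDP and has smaller depth. Lemma 4 gives

$$\Lambda^{\operatorname{depth}(g)}G(g)\le\Lambda^{\operatorname{depth}(h)}G(h)\le\eta.$$

So $g$ survives as well, and the invariant is preserved.

Let the algorithm make at most $q$ solves. It reveals at most $2q$ signs in expectation, and exposing a block takes more than $dM/2$ signs. An independent uniform block $i^*$ is therefore exposed with probability at most $4q/(ndM)$.

If $i^*$ is never exposed, an action planted there remains hidden throughout. As shown above, it then precedes none of the answers. The run on the planted instance, with the same signs and the same internal randomness, is identical to the null run.

By Lemma 3, the output has $p>1/2$ with probability at least $2/3$ on null instances, and at most $1/3$ on planted ones. The two runs must differ with probability at least $1/3$. Hence $q\ge ndM/12$. □

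For $\varepsilon=0$, the instances can be made small. All $\ell_j$ with $j\ge1$ in Lemma 2 then equal $1/2$, and its proof needs only points with $u_1\le\dots\le u_n$. The $n+1$ monotone assignments therefore suffice, which leaves $O(k^4\log(1/\rho))$ actions. For $\varepsilon>0$, our instances have exponentially many actions.

**Corollary 2.** *Under the assumptions of Theorem 2 on $k$, $\rho$ and $\gamma$, finding an optimal policy takes $\Theta(k^3\log(1/\rho))$ black-box solves. For $0<\varepsilon\le(\rho/k)^2$, finding an $\varepsilon$-slack-optimal policy takes*

$$\Theta\big(k^2\min\{\log(1/\varepsilon),\,k\log(1/\rho)\}\big)$$

*solves. For fixed $\rho$ and fixed $0<\varepsilon\le\rho/2000$, the number lies between $\Omega(k^2/\log k)$ and $O(k^2)$.*

*Proof.* Combine Theorem 2 with the better of the two bounds in Theorem 1. □

## Conclusion

Value iteration can deliver the full guarantee of CM-Map, with a number of sweeps that does not depend on the number of states. With equal small slacks, it takes a cubic number of single-objective solves, compared with the linear number used by LVI. Among black-box algorithms this cost is unavoidable in the worst case, and for long horizons local pruning does not reduce it. A constant error in the costs saves nothing, whereas a constant tolerance in the slack saves a factor of about $k$.

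The lower bound counts solves. It does not restrict algorithms that inspect the model or the value tables directly. It remains open whether pruning helps at moderate horizons, whether the upper bound is tight for all unequal slacks, and whether the logarithmic gap at constant tolerance can be closed.
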